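# Inverse Optimization and Approximation Schemes: A Lower Bound for the Traveling Salesman Problem in the Plane

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $T$ be a tour through $n$ points in the plane, and let $c$ be the vector of Euclidean distances. The inverse problem asks for the cost vector $d$ nearest to $c$ for which $T$ is optimal. Ahuja and Orlin proved that exact polynomial solvability passes from a problem to its inverse, and they proposed the size of the perturbation as a measure of the quality of a heuristic solution. We show that approximation schemes do not pass to the inverse of the Euclidean traveling salesman problem unless P = NP.

There is a constant $\varepsilon_0>0$ such that, for every fixed $\eta\in(0,\varepsilon_0)$, it is NP-hard to distinguish two cases. In the first, $T$ becomes optimal when some of its edges are discounted by a fraction at most $\eta$. In the second, every $d$ that makes $T$ optimal has $\|d-c\|_1\ge\varepsilon_0c(T)$ and changes some cost by a fraction at least $\varepsilon_0$. The tour is nearly shortest in both cases. Under the Gap Exponential Time Hypothesis, the cases cannot be distinguished in time $2^{o(\sqrt n)}$. For the largest relative change and polynomially bounded integer coordinates, we give an upper bound that matches this exponent up to logarithmic factors.

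## 1. INTRODUCTION

Ahuja and Orlin [1998, Theorem 6] showed, under regularity conditions, that a problem solvable in polynomial time for all linear costs has polynomially solvable inverse problems under the $L_1$ and $L_\infty$ norms. In Section 2 of the same paper, they suggested judging a heuristic solution of a hard problem by the percentage by which costs must move to make it optimal. Their theorem does not apply to this suggestion, since a hard problem has no efficient exact solver. We ask whether an approximation scheme for a problem is enough to *estimate* the optimal value of its inverse.

The Euclidean traveling salesman problem (TSP) is a natural test case. It has approximation schemes (Arora [1998], Mitchell [1999]), even ones with nearly linear running time (Kisfaludi-Bak, Nederlof, and Węgrzycki [2020]). The usual relative error of a tour can therefore be estimated to any fixed additive accuracy.

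We regard a tour $T$ as a set of edges. Let $\mathbf D(T)$ be the set of real cost vectors, not necessarily Euclidean, for which $T$ is optimal. For $1\le p<\infty$, define the *deviations* of $T$ by

$$\operatorname{dev}_p(T)=\min_{d\in\mathbf D(T)}\Big(\frac1{c(T)}\sum_e c_e\,|d_e/c_e-1|^p\Big)^{1/p},\qquad \operatorname{dev}_\infty(T)=\min_{d\in\mathbf D(T)}\max_e|d_e/c_e-1|. \tag{1.1}$$

Here $e$ ranges over all pairs of cities. Thus $\operatorname{dev}_1$ is the value of the unit weight $L_1$ inverse problem divided by the tour length, and $\operatorname{dev}_\infty$ is the measure proposed by Ahuja and Orlin. Every deviation lies in $[0,1]$, because we may set the costs on $T$ to zero.

Figure 1 lists the closest earlier work; Heuberger [2004] surveys the field.

| Subject | References |
|---|---|
| Inverse problems with an exact forward solver | Ahuja and Orlin [1998]; Bérczi, Mendoza-Cadena, and Varga [2023] |
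| Hardness of testing whether a tour is optimal | Papadimitriou and Steiglitz [1977] |
| Inverse TSP and inverse integer programming | Chung and Demange [2012]; Bulut and Ralphs [2021] |
| Finding solutions that are optimal for nearby costs | Orlin, Schulz, and Sengupta [2008]; Makarychev and Makarychev [2020] |
| Instances whose optimum survives perturbation | Bilu and Linial [2012]; Mihalák et al. [2011] |

*Figure 1. Earlier work.*

Hardness of testing optimality separates deviation zero from positive deviation. It leaves room for an additive approximation scheme, just as it does for the relative error. To our knowledge, no earlier result excludes such a scheme for Euclidean instances. Our contributions are the following.

1. For cities in the plane and every $p\in[1,\infty]$, it is NP-hard to estimate $\operatorname{dev}_p$ within a certain absolute constant. For each fixed $\theta\in(0,1)$, it is even NP-hard to separate deviation at most $n^{\theta-1}$ from deviation at least $\varepsilon_0$ (Theorem 1).

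2. Under the Gap Exponential Time Hypothesis (Gap-ETH), such an estimate cannot be computed in time $2^{o(\sqrt n)}$ (Theorem 1). By comparison, time $2^{O(\sqrt n)}$ suffices to solve the forward problem exactly (de Berg et al. [2018]).

3. For polynomially bounded integer coordinates, $\operatorname{dev}_\infty$ can be estimated to any fixed accuracy in time $2^{\sqrt n\,\mathrm{polylog}\,n}$ in the plane, and in quasi-polynomial time on a line (Theorem 2).

The lower bound uses two ideas. First, a long edge that crosses a dense row of cities becomes a reliable overpass once it receives a tiny relative discount. This lets us draw a nonplanar instance in the plane. Second, we make many interchangeable copies of every local decision. No tour can profit much from them, but a perturbation has to pay for each copy separately.

Several tools are borrowed. Dense rows of cities go back to Papadimitriou [1977]. The coupling in Section 3 is the exclusive-or gadget of Garey, Johnson, and Tarjan [1976]. Section 4 uses the moats of Jünger and Pulleyblank [1993], and Section 6 adapts the separator method of Smith and Wormald [1998].

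## 2. FORMULATING A HARD SWITCHING PROBLEM

### Independent Sets with a Given Solution

Let $\alpha(G)$ denote the size of a largest independent set of $G$. We use a standard consequence of the PCP theorem (Arora et al. [1998], Papadimitriou and Yannakakis [1991]). There are constants $0<a<b<1$ such that, for graphs $G=(V,E)$ of bounded degree, it is NP-hard to distinguish $\alpha(G)\le a|V|$ from $\alpha(G)\ge b|V|$.

Gap-ETH (Dinur [2016], Manurangsi and Raghavendra [2017]) asserts that, for some $\gamma>0$, time exponential in the number of clauses is needed to distinguish satisfiable 3-CNF formulas from those in which every assignment violates a fraction $\gamma$ of the clauses. The standard reduction to the independent set problem above has linear size. Under Gap-ETH, that problem therefore has no $2^{o(|V|)}$ algorithm.

We need a version in which a candidate solution is supplied. Put $\beta=(b-a)/2$ and $k=\lceil 2/(a+b)\rceil$. Add a set $I$ of $\lceil(a+b)|V|/2\rceil$ new vertices, and choose a map $\varphi$ from $V$ onto $I$ with fibers of size at most $k$. Take an explicit expander of bounded degree on $V$ (see Hoory, Linial, and Wigderson [2006]). For a sufficiently large constant radius, the neighborhood $\Gamma(Y)$ of that radius in the expander satisfies

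$$|\Gamma(Y)|\ge\min\{k|Y|,\,(1-\beta)|V|\}\qquad\text{for all }Y\subseteq V.$$

Join each $v\in V$ to all vertices of $\varphi(\Gamma(\{v\}))$. Degrees remain bounded.

A set $Y\subseteq V$ with $|Y|\le a|V|$ now has at least $\min\{|Y|,\,|I|-\beta|V|\}=|Y|$ neighbors in $I$. Hence $I$ is a maximum independent set of the new graph if $\alpha(G)\le a|V|$. If $\alpha(G)\ge b|V|$, then $I$ falls short of the maximum by at least $\beta|V|-1$.

Finally, replace each vertex of degree $D>3$ by a path on $2D-1$ vertices, and attach its old edges to distinct odd-numbered vertices. An independent set uses at most $D$ vertices of the path, and uses $D$ only by taking the odd ones. So $\alpha$ grows by exactly $D-1$. We enlarge $I$ by the same amount, taking the odd vertices if the old vertex was in $I$ and the even vertices otherwise. The whole transformation has linear size, and we obtain the following.

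**Property 1.** *There is a constant $\delta>0$ for which the following problem is NP-hard. Given a graph $G$ with $N$ vertices and maximum degree at most three, and an independent set $I$, distinguish $g=0$ from $g\ge\delta N$, where $g=\alpha(G)-|I|$. Under Gap-ETH, the problem has no $2^{o(N)}$ algorithm.*

### Switching Networks

A *site* has $2q\ge4$ *terminals* in cyclic order. Its *sides* are the pairs of consecutive terminals. Its two *states* are the two perfect matchings formed by the sides, and each state has a *price*. A *network* consists of sites together with *wires* that match up all the terminals. In our networks, every wire joins two different sites.

A *setting* $X$ chooses a state at each site. The chosen sides and the wires then form disjoint cycles. Let $w(X)$ be the total price, and let $\kappa(X)$ be the number of cycles minus one.

Removing the $q$ chosen sides of a site leaves $q$ paths and some untouched cycles. Changing the state of the site therefore changes $\kappa$ by at most $q-1$. If the $q$ sides lie on different cycles, the change merges these cycles into one.

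Let $(G,I)$ be as in Property 1. Give each vertex a triple of *elements*, consisting of its incident edges and, if its degree is below three, some private elements. Let $m\le3N$ be the number of elements. Independent sets correspond to families of disjoint triples.

We build a network whose sites have a *closed* state of price zero and an *open* state.

- Each vertex has a *hub* with eight terminals. One closed side is labeled "root," and the other three are labeled by the elements of the vertex. The open state has price 10.
- Each element has a *link* with four terminals. One closed side is labeled "root," and the other by the element. The open state has price 4.

For each label, we wire the closed sides with that label into one cycle, in any order. This gives $m+1$ cycles, which we call *loops*.

Given an independent set $J$, open the hubs of $J$ and the links of the elements that $J$ does not cover. Each opening merges untouched loops into the cycle containing the root. The result is a single cycle of price $4m-2|J|$.

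Now consider any setting $X$. Start with each loop in its own class, and process the open sites one at a time, uniting the classes that each site touches. A site that lowers the number of classes by $j$ has price at least $4j$, except that a hub with $j=3$ has price $4j-2$. These exceptional hubs have disjoint triples, since a processed hub puts all its elements in the class of the root. There are thus at most $\alpha(G)$ of them. Each cycle of $X$ stays within one final class, so there are at most $\kappa(X)+1$ classes. Hence

$$w(X)\ge4(m-\kappa(X))-2\alpha(G).$$

Call the setting given by $I$ *initial*, and call a site *switched* when it is in its other state. Shift the prices so that all initial states have price zero. Switched states then have price $\pm4$ or $\pm10$, and our conclusions take the following form.

**Property 2.** *The initial setting is a single cycle. Some setting is a single cycle of price $-2g$. Every setting satisfies $w(X)+4\kappa(X)\ge-2g$.*

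## 3. REPLICATING THE SITES

We next replace each site by a chain of $K$ interchangeable *blocks*. It is essential that a chain can be drawn without crossings.

A *link block* is one site with terminals $t_1,t_2,b_2,b_1$ in cyclic order. Its initial state is $\{t_1b_1,t_2b_2\}$. Its switched state $\{t_1t_2,b_1b_2\}$ has the price of switching the original link.

A *hub block* starts from the three sites $L,R,M$ of Figure 2, joined by the wires $u_2v_2$ and $u_3v_3$. The vertical sides form the initial states. Switching $M$ has the price of switching the original hub, and switching $L$ or $R$ has price zero.

```
t1 ------ t2      t3 ------ t4
|    L     |      |    R     |
b1 ...... u2      u3 ...... b4
           \      /
           v2 -- v3
           :   M  :
           b2 -- b3
```
*Figure 2. A hub block before the dotted sides are coupled.*

We *couple* $b_1u_2$ with $b_2v_2$, and $b_4u_3$ with $b_3v_3$. To couple sides $xy$ and $x'y'$, insert terminals $z_1,\dots,z_4$ between $x$ and $y$, insert $z'_1,\dots,z'_4$ between $x'$ and $y'$, and add the wires $z_iz'_i$. The two sides border a common face, so no crossing is needed. Afterwards $L$ and $R$ have eight terminals each, and $M$ has twelve.

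The state that used $xy$ now uses $xz_1,z_2z_3,z_4y$, and the other state uses $z_1z_2,z_3z_4$. The same holds for the primed side. There are three cases.

**Case 1.** Exactly one of the two old sides is used. Its ends are then joined by a path through all eight new terminals.

**Case 2.** Both are used. Then $z_2z_3z'_3z'_2$ is a cycle.

**Case 3.** Neither is used. Then $z_1z_2z'_2z'_1$ is a cycle.

Call a block *clean* if its sites are all initial or all switched. A block that is not clean contains a cycle, by Case 2 or Case 3. A clean hub block contains no cycle, and it pairs its ends as

$$\{t_1b_1,t_2b_2,t_3b_3,t_4b_4\}\ \text{ if initial},\qquad\{t_1t_2,t_3t_4,b_2b_3,b_1b_4\}\ \text{ if switched}. \tag{3.1}$$

A *chain* is a stack of $K$ identical blocks, with $b_i$ of each block wired to $t_i$ of the next. Suppose that all its blocks are clean. If none is switched, the outer ends have the initial pairing. If $j\ge1$ blocks are switched, the outer ends have the switched pairing, and the chain contains exactly $j-1$ cycles, one between each two successive switched blocks.

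The two pairings in (3.1) together form a cycle of length eight, and those of a link block form a cycle of length four. We may therefore identify the outer ends of a chain with the terminals of the original site so that the two pairings are its initial and switched states. Doing this at every site gives the *replicated network*.

Let $X$ be a setting of this network in which $u$ blocks are not clean. Each of them contains a cycle, and some further cycle runs between chains, so $u\le\kappa(X)$. Reset these blocks to their initial states, obtaining $X'$. Then

$$w(X')\le w(X)+10u,\qquad\kappa(X')\le\kappa(X)+(3+3+5)u.$$

Next, in each chain with several switched blocks, reset all but one. Each such step lowers $\kappa$ by one and raises $w$ by at most 10. What remains represents a setting of the original network. Property 2 gives $w(X')+10\kappa(X')\ge-2g$, and therefore

$$w(X)+130\,\kappa(X)\ge-2g. \tag{3.2}$$

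In the other direction, the setting of price $-2g$ in Property 2 can be carried out in the $k$th blocks of the chains, for any $k\in\{1,\dots,K\}$. We have shown the following.

**Property 3.** *In the replicated network, the initial setting is a single cycle, and every setting satisfies (3.2). There are $K$ settings, each a single cycle of price $-2g$, that switch pairwise disjoint sets of sites.*

## 4. REALIZING THE NETWORK IN THE PLANE

### The Cities

Given $\eta\in(0,1)$, put

$$s=10^5,\qquad\Lambda=s\lceil2/\eta\rceil,\qquad K=N\Lambda.$$

We draw the replicated network on the grid $s\mathbb Z^2$. A site with $4k$ terminals, where $k\in\{1,2,3\}$, is a square of side $ks$ whose boundary grid points are its terminals. Wires are grid paths outside these squares. They leave the top row upward, the bottom row downward, and the other terminals horizontally outward. Different sites are at least $2s$ apart, and every wire has at least three grid edges.

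Fix a drawing of each kind of block without crossings. Stacking copies draws a chain in a vertical strip of constant width, with total length $O(K)$. Lead its bottom ends up along the outside of the strip. Place the strips side by side, and spread all their outer ends along one horizontal line at spacing $10\Lambda$. So far the wires are disjoint.

Each of the $O(N)$ wires between chains rises from its two ends to a private height above this line, a positive multiple of $10\Lambda$, and runs across. Every crossing is then the center of a square of side $6\Lambda$ that meets only one straight horizontal wire and one straight vertical wire.

At each crossing, remove the part of the horizontal wire at distance less than $\Lambda$ from the center. The two new ends are also called terminals, and the edge of length $2\Lambda$ between them is a *bridge*. From now on, a *wire* means one of the resulting pieces. The wires are vertex-disjoint grid paths.

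Only squares with $k=1$ or $k=3$ have a nonzero price. In these squares, the two vertical sides at the top corners belong to the same state. Move the top row vertically by $\pm2$ or $\pm5$, lengthening or shortening its wires, so that the length of the switched state minus that of the initial state equals the price.

The cities are all the integer points on the wires. Edges between consecutive cities of a wire are *unit edges*. The unit edges, the bridges, and the initial states form a tour $T$. The chains have total length $O(NK)$, and the rest has length $O(N^2\Lambda)$. So, for an absolute constant $C$,

$$NK\le n\le c(T)\le CNK. \tag{4.1}$$

All coordinates are $O(n)$. A setting $X$ that is a single cycle gives a tour of length $c(T)+w(X)$.

Define $d$ by subtracting $2s+1$ from the cost of each bridge and leaving all other costs unchanged. The relative discount is below $2\eta/3$. We will prove that

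$$d(T^*)\ge d(T)-2g\qquad\text{for every tour }T^*. \tag{4.2}$$

### Moats and Slacks

For a terminal $z$, put $r=s/2-5$ if $z$ belongs to a site, and $r=\Lambda-s$ if it belongs to a bridge. The *tail* of $z$ consists of the first $r$ cities $z_0=z,z_1,\dots,z_{r-1}$ of its wire. These cities are collinear. Their *disk* has center $z$ and radius $r-\frac12$. Every city outside the tails has its own disk, of radius $\frac12$.

In each wire choose a *middle stretch*: a grid edge, other than the first and last, outside the squares around the crossings. It consists of $s$ unit edges. The drawing has three properties.

- **(G1)** Different disks have disjoint interiors.
- **(G2)** Disks on different wires are at least $s/3$ apart, unless they belong to consecutive terminals of a site.
- **(G3)** The disk of a terminal is at least $s/3$ from the disks of all cities in or beyond the middle stretch of its wire.

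To check these, note that the disk of a site terminal lies within $s/2$ of the original grid position of that terminal. A grid point is at least $s$ from every grid edge not containing it. The grid positions of site terminals that are not consecutive are at least $\sqrt2\,s$ apart. Finally, the disk of a bridge terminal lies well inside its square and is at distance $s$ from the nearest disk of the vertical wire.

The *moats* are the sets $S_j=\{z_0,\dots,z_{j-1}\}$ of each tail, with weight 1 for $1\le j<r$ and weight $\frac12$ for $j=r$, together with the singletons of all other cities, with weight $\frac12$. Let $\mu_e$ be the total weight of the moats containing exactly one end of $e$. The *slack* of $e$ is $\sigma_e=d_e-\mu_e$.

If $u$ and $v$ lie in one tail, then $\mu_{uv}=c_{uv}$. Otherwise, $\mu_{uv}$ is the sum of the distances from $u$ and $v$ to the boundaries of their disks. In that case $c_{uv}-\mu_{uv}$ is at least the distance between the disks. Bridges and unit edges have slack zero, and the sides of a site have slack between 6 and 16. In particular, all slacks are nonnegative.

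Every tour crosses each moat at least twice, and $T$ crosses each exactly twice. Fix a tour $T^*$, and put $A=\mu(T^*)-\mu(T)\ge0$. Then

$$d(T^*)-d(T)=A+\sigma(T^*)-\sigma(T). \tag{4.3}$$

### Counting Faults

Consider an edge of $T^*$, other than a bridge, that joins different wires. Call it *regular* if its slack is below $s/4$, and *stray* otherwise.

By (G2), a regular edge joins cities $z_i$ and $z'_j$ in the tails of consecutive terminals $z,z'$ of a site. Projection onto the rectangle of the site sends these cities to $z$ and $z'$, and it does not increase distances. Therefore

$$\sigma_{z_iz'_j}\ge\sigma_{zz'}+i+j. \tag{4.4}$$

Let $B$ be the total slack of the edges of $T^*$ that are not regular. We count three kinds of *faults*.

**Stray edges.** There are at most $4B/s$ of these.

**Overloaded terminals.** A terminal is *overloaded* if at least three regular edges meet its tail. By (4.4), these edges cross every moat $S_j$ with $s/4\le j<r$. The terminal thus contributes at least $s/4-5\ge s/5$ to $A$. There are at most $5A/s$ overloaded terminals.

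**Unsound wires.** A wire is *sound* if some unit edge of its middle stretch belongs to $T^*$ and is the only edge of $T^*$ between the two parts into which it divides the wire. In an unsound wire, each of the $s$ unit edges of the stretch is either absent from $T^*$ or *spanned*, meaning that another edge of $T^*$ joins the two parts.

Suppose that at least $s/2$ are absent. The first end of each absent edge meets an edge of $T^*$ that is not a unit edge. Such an edge is not regular, and its slack is at least $\sqrt2-1>2/5$. It is counted at most twice, so these edges have total slack at least $s/10$.

Suppose instead that at least $s/2$ are spanned. An edge $uv$ that spans $\ell\ge1$ of them has slack at least $\ell/5$:

- If $u$ or $v$ lies in a tail, this follows from (G3) and $\ell\le s$.
- Otherwise, if they lie on the same or adjacent grid edges, their distance $D$ along the wire is at least $\max\{\ell,2\}$. The slack is at least $D/\sqrt2-1\ge D/5$.
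- In the remaining case they lie on disjoint grid edges, and the slack is at least $s-1$.

Again the total slack is at least $s/10$. An edge meets at most two wires, so there are at most $20B/s$ unsound wires.

If $f$ is the total number of faults, we conclude that

$$A+B\ge sf/24. \tag{4.5}$$

### Recovering a Setting

Call a site *good* if none of its terminals is overloaded, and all its wires are sound and meet no stray edge. At most $4f$ sites are not good.

Take a terminal of a good site, and divide its wire at an edge that witnesses soundness. The part containing the terminal is left by an even number of edges of $T^*$. One is the dividing edge, and the others are regular. The number of regular edges is thus odd and less than three, so it is one. Consequently, the regular edges at a good site follow one of its two states. Let $X$ choose this state at each good site, and the initial state at every other site.

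Each edge of $T^*$ stays within one cycle of $X$, unless it is stray or follows an unchosen side of a site that is not good. A site has at most six unchosen sides. Since $T^*$ is connected,

$$\kappa(X)\le f+6\cdot4f=25f.$$

The two states of a site have the same value of $\mu$, so their slacks differ by the price. The slack of an initial state is at most $6\cdot16=96$. Using (4.3), (4.4), and (4.5), and then (3.2), we find

$$d(T^*)-d(T)\ge\frac{sf}{24}+w(X)-96\cdot4f\ge\Big(\frac s{24}-130\cdot25-384\Big)f-2g\ge-2g.$$

This proves (4.2), which we record as follows.

**Property 4.** *Discounting the bridges of $T$ by a fraction below $2\eta/3$ gives a cost vector $d$ under which $T$ is within $2g$ of optimal.*

## 5. THE LOWER BOUND UNDER THE $L_p$ NORMS

If $g=0$, then Property 4 gives $d\in\mathbf D(T)$. Only edges of $T$ were changed, so $\operatorname{dev}_p(T)\le\eta$ for all $p$.

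Suppose that $g\ge\delta N$. Property 3 gives tours $T_1,\dots,T_K$ of length $c(T)-2g$ whose symmetric differences with $T$ are pairwise disjoint. Let $U$ be the union of these differences. Since $c(T_k\setminus T)\le c(T\setminus T_k)$, we have $c(U)\le2c(T)$.

Any $d'\in\mathbf D(T)$ satisfies $d'(T_k)\ge d'(T)$, so it must change the costs on $T\triangle T_k$ by at least $2g$ in total. Take $d'$ optimal in (1.1), sum over $k$, and apply Hölder's inequality:

$$2gK\le\sum_{e\in U}c_e\,|d'_e/c_e-1|\le\operatorname{dev}_p(T)\,c(T)^{1/p}c(U)^{1-1/p}\le2c(T)\operatorname{dev}_p(T).$$

By (4.1), $\operatorname{dev}_p(T)\ge\delta/C$ for all $p\in[1,\infty]$. Put $\varepsilon_0=\delta/C$. This constant does not depend on $\eta$.

Whatever the value of $g$, every tour $T^*$ satisfies

$$c(T^*)\ge d(T^*)\ge(1-2\eta/3)\,c(T)-2N\ge(1-\eta)\,c(T),$$

because $c(T)\ge N\Lambda\ge2sN/\eta$.

The construction takes time polynomial in $n=\Theta(N^2/\eta)$. For fixed $\eta$, time $2^{o(\sqrt n)}$ is $2^{o(N)}$. For fixed $\theta\in(0,1)$, the choice $\eta=N^{-k}$ with a large constant $k$ gives $\eta\le n^{\theta-1}$ for all large $N$. Property 1 now yields our main result.

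**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Fix $\eta\in(0,\varepsilon_0)$. Suppose that we are given $n$ points in the plane with integer coordinates of size $O(n)$, and a tour $T$ such that no tour is shorter than $(1-\eta)c(T)$. It is NP-hard to distinguish the following cases:*

*(i) $T$ becomes optimal when some of its edges are discounted by a fraction at most $\eta$, so that $\operatorname{dev}_p(T)\le\eta$ for all $p\in[1,\infty]$;*

*(ii) $\operatorname{dev}_p(T)\ge\varepsilon_0$ for all $p\in[1,\infty]$.*

*Under Gap-ETH, no algorithm distinguishes them in time $2^{o(\sqrt n)}$. The NP-hardness also holds with $\eta=n^{\theta-1}$, for any fixed $\theta\in(0,1)$.*

In particular, estimating any one $\operatorname{dev}_p$ within $\varepsilon_0/3$ is NP-hard.

## 6. ESTIMATING THE DEVIATION UNDER THE $L_\infty$ NORM

We now assume that the cities have polynomially bounded integer coordinates, and we fix an accuracy $\xi\in(0,1)$. Round the distances to rationals with relative error at most $\xi/10$. This changes $\operatorname{dev}_\infty$ by less than $\xi/2$.

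Among relative changes of size at most $\varepsilon$, the one most favorable to $T$ multiplies the costs on $T$ by $1-\varepsilon$ and all other costs by $1+\varepsilon$. So $\operatorname{dev}_\infty(T)\le\varepsilon$ exactly when $T$ is optimal for these costs. It suffices to test the multiples of $\xi/2$ in $[0,1)$. Each test is a TSP with costs $d$ satisfying $c/\rho\le d\le\rho c$, where $\rho$ depends only on $\xi$.

Let $T^*$ be optimal for $d$, and orient it. Give each of its edges the disk having that edge as a diameter. Consider the edges with length in $[\ell,2\ell)$ whose disks contain a given point. Their ends lie within $2\ell$ of the point, and hence in a bounded number of cells of a grid of side $\ell/(2\rho^2)$.

Two such edges $(u,v)$ and $(u',v')$ cannot have $u,u'$ in one cell and $v,v'$ in one cell. Otherwise, replacing them by $uu'$ and $vv'$ gives a tour, removes cost at least $2\ell/\rho$, and adds cost at most $\sqrt2\,\ell/\rho$. There are $O(\log n)$ scales of length, so each point lies in at most $k=O(\log n)$ disks.

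We use the following theorem of Miller et al. [1997]. If no point lies in more than $k$ of $h$ given disks, then some circle meets $O(\sqrt{kh})$ of them and has at most $3h/4$ entirely on each side.

For a set $V'$ of cities, apply the theorem to the disks of the edges of $T^*$ inside $V'$, together with a tiny disk around each city of $V'$. The circle splits $V'$ into two parts joined by at most $b=O(\sqrt{n\log n})$ edges of $T^*$. Each part keeps at most $4/5$ of the disks, unless $|V'|=O(k)$. After $O(\log n)$ levels, all parts have size $O(k)$. On a line, we instead split between the median cities and obtain $b=O(\log n)$.

A subproblem consists of a set $V'$ and a list of $O(b\log n)$ pairs of ends. It asks for disjoint paths with these ends that cover $V'$, where a path may be a single city. Subproblems of size $O(k)$ are solved by enumeration. For a larger one, we try all $O(n^3)$ splits by a circle, all sets of at most $b$ connecting edges, and all lists of ends for the two parts. We recurse to depth $O(\log n)$ and keep the cheapest feasible union. At the top, we try each edge as the one that closes the tour.

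Replacing a system of paths by another on the same cities with the same pairs of ends preserves feasibility. By induction, the choices that agree with $T^*$ give cost at most $d(T^*)$. There are $n^{O(b\log n)}$ choices at each level, so the total time is $2^{O(b\log^3n)}$. This gives the following theorem.

**Theorem 2.** *Fix $\xi\in(0,1)$. For cities with polynomially bounded integer coordinates, $\operatorname{dev}_\infty(T)$ can be estimated within $\xi$ in time $2^{O(\sqrt n\log^4n)}$ in the plane, and in time $2^{O(\log^4n)}$ on a line.*

Thus the exponent in Theorem 1 is tight up to logarithmic factors. Its dimension cannot be lowered unless every problem in NP has a quasi-polynomial algorithm.

We have not optimized $\varepsilon_0$, which is very small. Our hard tours cross themselves, and the proof does not cover simple polygons or the unit weight $L_\infty$ norm. Theorem 2 distinguishes the two cases of Theorem 1, but it does not estimate $\operatorname{dev}_p$ for finite $p$ on arbitrary inputs.
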